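# A Short Proof of Approximate Pareto Optimality for Collaborative Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients who train one aligner together weigh its objectives differently, and each judges the result by its largest weighted loss. Yang, Yuan and Yang (2026) showed that, under a descent-margin condition, the shared iterates approach every client's optimal value up to an explicit error. The largest loss can change during a step, so their proof bounds all losses, in two cases. We ask: **is it enough to follow one loss per round?** It is, if we follow the loss that is largest *after* the step. That loss was nearly largest before the step, so the margin applies to it, and one chain of inequalities gives the contraction. We recover the theorem with the same hypotheses, rate and constants, using no case analysis and no auxiliary lemma beyond the standard quadratic upper bound for smooth functions.

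## 1 Introduction

Personalized alignment fits a language model to a client's trade-off among several objectives. When each client has little feedback, clients can pool their updates to learn a common starting point. The Approximate Pareto Optimality (APO) method of Yang et al. (2026) does this by averaging local directions within a cluster. Their main theorem (Theorem 3.3, stated in full as Theorem H.31) bounds every client's weighted Chebyshev suboptimality by a geometrically decaying term plus a radius that does not depend on the number of rounds.

The obstacle in proving it is that the Chebyshev objective is a maximum of smooth losses. The descent margin controls only the *near-active* losses, those close to the maximum at the current point. The existing proof therefore estimates the near-active losses and the remaining losses separately, and reconciles the two estimates through an auxiliary minimum slope. This suggests a question: **can we choose a single loss that determines the new objective value and is also covered by the margin?**

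A *bottleneck* of the next iterate, meaning a loss that attains the maximum there, has both properties. The first holds by definition. The second holds because its gap to the maximum is zero after the step and cannot change much within one step.

This note contributes the following. **1)** We give a direct proof of the full theorem. **2)** The proof shows that the margin is needed for only one loss per client and round, which is a strictly weaker requirement. **3)** We deduce the bound for unseen preferences by one further comparison.

## 2 Related Work

**Collaborative Preference Alignment.** The setting, the margin condition and the theorem are due to Yang et al. (2026), whose local directions adapt the controlled-ascent rule of Mahapatra and Rajan (2020). Theirs is the only earlier proof of the theorem that we know. We keep their use of Cauchy–Schwarz to compare local and shared directions, and replace their treatment of the maximum.

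**Maxima of Smooth Functions and Linear Rates.** Bounding the increment of a maximum through a maximizer at the displaced point is a classical device, familiar from the proof of Danskin's theorem (Danskin, 1966). Near-active sets are standard in minimax descent methods (see Dem'yanov and Malozemov, 1971). Ras et al. (2024) use the Lipschitz continuity of the gap between a maximum and one of its components to identify the indices active at a minimizer. We apply the same estimate between consecutive iterates. The passage from a decrease proportional to suboptimality to a linear rate goes back to Polyak (1963); Karimi et al. (2016) and Ajalloeian and Stich (2020) give versions with an error floor. None of these devices is ours. Our observation is that together they prove the APO theorem directly, with its exact constants.

## 3 Methodology

We recall the setting, explain the choice of loss, and state the guarantees. Appendix A contains the proofs.

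### 3.1 Preliminaries and Problem Setup

Let $C$ be a finite cluster with weights $\rho_i>0$ summing to one. Client $i$ has continuous losses $l_i^{(j)}:\Omega\to\mathbb R_+$, $j\in[m]$, on $\Omega\subseteq\mathbb R^n$, and a preference vector $\boldsymbol\lambda_i$ with positive entries. Put $\Lambda_i:=\|\boldsymbol\lambda_i\|_\infty$ and

$$
\psi_i(w):=\max_{j\in[m]}\lambda_i^{(j)}l_i^{(j)}(w),\qquad
\psi_i^*:=\min_w\psi_i(w),\qquad
r_i(w):=\psi_i(w)-\psi_i^*.
$$

The optimal ray point $q_i^*$ has coordinates $q_i^{*,(j)}:=\psi_i^*/\lambda_i^{(j)}$.

The local direction $d_i(w)$ is a convex combination of the gradients $\nabla l_i^{(j)}(w)$. APO selects it by a linear program, whose form will not matter. The shared iteration is

$$
w^{t+1}=w^t-\eta\,\bar d(w^t),\qquad \bar d:=\sum_{i\in C}\rho_i\,d_i. \tag{1}
$$

The preference uniformity $\beta_i(w)$ is the Kullback–Leibler divergence of the normalized weighted losses from the uniform distribution. Together with a threshold $\bar\beta$, it serves only to specify where the margin holds.

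**Assumption 3.1 (Bounded and Lipschitz gradients).** On a region $\mathcal W$, every $\nabla l_i^{(j)}$ exists, has norm at most $B$, and is $L_0$-Lipschitz.

**Assumption 3.2 (Descent margin).** Call $j$ *near-active* for client $i$ at $w$ if

$$
\psi_i(w)-\lambda_i^{(j)}l_i^{(j)}(w)\le 2\eta\Lambda_iB^2. \tag{2}
$$

There are a region $\mathcal N$ and constants $c_d>0$, $b_i\ge0$ such that, whenever $w\in\mathcal N$ and $\beta_i(w)\le\bar\beta$, every near-active $j$ satisfies

$$
\lambda_i^{(j)}\,d_i(w)^\top\nabla l_i^{(j)}(w)\ge c_d\,r_i(w)-b_i. \tag{3}
$$

These are Assumptions H.1, H.3 and H.19 of Yang et al. (2026).

### 3.2 Choosing One Loss: The Next Bottleneck

A shared step has length at most $\eta B$. It therefore changes each weighted loss, and their maximum, by at most $\eta\Lambda_iB^2$. A loss that equals the maximum after the step was thus within $2\eta\Lambda_iB^2$ of the maximum before it. This is exactly the width in (2). Hence the margin applies to the next bottleneck, and the round can be analyzed as a step on that one smooth function.

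### 3.3 Theoretical Guarantees: From One Loss to Every Client

**Convergence within the Cluster.** The following is the main theorem of Yang et al. (2026), including the additional conclusions of its appendix version.

**Theorem 3.3 (The shared iterates approximate every client's optimum).** Let Assumptions 3.1 and 3.2 hold, and let $0<\eta\le1/c_d$. Suppose that, for all $t\ge t_0$ and $i\in C$, the iteration (1) satisfies

$$
[w^t,w^{t+1}]\subseteq\mathcal W,\qquad w^t\in\mathcal N,\qquad
\beta_i(w^t)\le\bar\beta,\qquad \|\bar d(w^t)-d_i(w^t)\|\le\bar\Delta_i.
$$

Define

$$
\epsilon_{0,i}:=\frac{\Lambda_i}{c_d}\Bigl(B\bar\Delta_i+\frac{L_0B^2}{2}\,\eta\Bigr)+\frac{b_i}{c_d}.
$$

Then the following hold for every $i\in C$.

1. *(Finite horizon.)* For all $T\ge t_0$,
$$
r_i(w^T)\le(1-\eta c_d)^{T-t_0}\,r_i(w^{t_0})+\epsilon_{0,i}.
$$

2. *(Objective space.)* For all $j\in[m]$,
$$
\limsup_{T\to\infty}r_i(w^T)\le\epsilon_{0,i},\qquad
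\limsup_{T\to\infty}l_i^{(j)}(w^T)\le q_i^{*,(j)}+\frac{\epsilon_{0,i}}{\min_k\lambda_i^{(k)}}.
$$
At any limit point $w^*$ of the iterates, $r_i(w^*)$ and $l_i^{(j)}(w^*)$ obey the same bounds.

3. *(Parameter space.)* Let $w_i^*$ minimize $\psi_i$, and let $\mu>0$. If a limit point $w^*$ lies in a neighbourhood of $w_i^*$ on which $\frac\mu2\|w-w_i^*\|^2\le r_i(w)$, then $\|w^*-w_i^*\|^2\le2\epsilon_{0,i}/\mu$.

As in the original, one may take $\bar\Delta_i=(\sup_{t\ge t_0}H(w^t)/\min_k\rho_k)^{1/2}$, where $H:=\sum_k\rho_k\|\bar d-d_k\|^2$ is the direction dispersion. This is valid because each summand of $H$ is at most $H$.

**Transfer to an Unseen Preference.** The separate adaptation bound of Yang et al. (2026, Theorem 3.4), which we do not revisit, takes a new client's initial suboptimality as its input. Theorem 3.3 controls this quantity.

**Corollary 3.4 (Initial gap of a new client).** In the setting of Theorem 3.3, suppose that the cluster and a new client share one loss vector $l$, and that $\|\boldsymbol\lambda_{\rm new}-\boldsymbol\lambda_i\|\le\delta_\lambda$ for all $i\in C$. Let $w^*_{\rm new}$ minimize $\psi_{\rm new}$. Then, for every $i\in C$ and $T\ge t_0$,

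$$
r_{\rm new}(w^T)\le(1-\eta c_d)^{T-t_0}r_i(w^{t_0})+\epsilon_{0,i}
+\delta_\lambda\bigl(\|l(w^T)\|_\infty+\|l(w^*_{\rm new})\|_\infty\bigr).
$$

Averaging over $i$ and passing to a limit point recovers the objective-space bound of their Corollary H.37.

## 4 Comparison with the Original Proof

The original proof passes through a one-step bound (Lemma H.25), an admissible-step theorem (Theorem H.28) and a contraction corollary (Corollary H.29). These also contain statements about admissible sets that the theorem does not need. The table counts only the steps that the original argument does need.

| | Yang et al. (2026) | This note |
|---|---|---|
| Losses expanded per client and round | All $m$ | One |
| Case distinction | Near-active and inactive losses | None |
| Auxiliary quantity | Minimum slope $\xi_i$ over the near-active set | None |
| Estimates of that quantity | An upper bound to merge the cases, then a lower bound | None |
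| Solving the recursion | Geometric sum | Direct contraction of $r_i-\epsilon_{0,i}$ |

Both proofs use the gradient bound, smoothness, Cauchy–Schwarz and the margin. The saving comes from selecting the maximizing index before making any estimate, so that there are no separate bounds to reconcile.

## 5 Conclusion

Following the bottleneck of the next iterate reduces each APO round to a descent estimate for one smooth loss, and gives the collaborative convergence theorem with unchanged constants. Like the original, the result concerns one local step per round and is conditional on the margin and trajectory hypotheses.

## A Proofs

We use the standard quadratic upper bound. If $\nabla f$ is $L$-Lipschitz on the segment $[x,x+h]$, then

$$
f(x+h)=f(x)+\int_0^1h^\top\nabla f(x+sh)\,ds\le f(x)+h^\top\nabla f(x)+\tfrac L2\|h\|^2. \tag{4}
$$

### A.1 Convergence within the Cluster

*Proof of Theorem 3.3.* Fix a client, drop its index, and write $f_k:=\lambda^{(k)}l^{(k)}$. Fix $t\ge t_0$, put $w:=w^t$ and $w^+:=w^{t+1}$, and evaluate $d$ and $\bar d$ at $w$. As a convex combination of loss gradients, $\bar d$ has norm at most $B$. **Choose $j$ with $f_j(w^+)=\psi(w^+)$.**

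**Step 1 (The margin applies to $j$).** On $[w,w^+]$ every $f_k$ is $\Lambda B$-Lipschitz, and hence so is their maximum $\psi$. Thus $\psi-f_j$ is $2\Lambda B$-Lipschitz there. It vanishes at $w^+$, so

$$
\psi(w)-f_j(w)\le2\Lambda B\,\|w-w^+\|\le2\eta\Lambda B^2,
$$

which is (2).

**Step 2 (Contraction).** Apply (4) to $f_j$. Then use $f_j\le\psi$, the margin (3), and Cauchy–Schwarz on the first three terms respectively:

$$
\begin{aligned}
\psi(w^+)=f_j(w^+)
&\le f_j(w)-\eta\,d^\top\nabla f_j(w)+\eta\,(d-\bar d)^\top\nabla f_j(w)+\tfrac12\Lambda L_0B^2\eta^2\\
&\le\psi(w)-\eta\bigl(c_d\,r(w)-b\bigr)+\eta\Lambda B\bar\Delta+\tfrac12\Lambda L_0B^2\eta^2\\
&=\psi(w)-\eta c_d\bigl(r(w)-\epsilon_0\bigr).
\end{aligned}
$$

Subtracting $\psi^*+\epsilon_0$ gives

$$
r(w^{t+1})-\epsilon_0\le(1-\eta c_d)\bigl(r(w^t)-\epsilon_0\bigr). \tag{5}
$$

Since $0\le1-\eta c_d<1$ and $\epsilon_0\ge0$, iterating (5) proves Item 1 and $\limsup_T r(w^T)\le\epsilon_0$. The rest of Item 2 follows from $l^{(k)}\le\psi/\lambda^{(k)}=q^{*,(k)}+r/\lambda^{(k)}$ and continuity. Item 3 follows from $\frac\mu2\|w^*-w_i^*\|^2\le r(w^*)\le\epsilon_0$. $\square$

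### A.2 Transfer to an Unseen Preference

*Proof of Corollary 3.4.* At any point $x$, corresponding weighted losses of the two clients differ by at most $\delta_\lambda\|l(x)\|_\infty$, and therefore so do their maxima. Applying this at $w^T$ and at $w^*_{\rm new}$ gives

$$
r_{\rm new}(w^T)\le\psi_i(w^T)-\psi_i(w^*_{\rm new})+\delta_\lambda\bigl(\|l(w^T)\|_\infty+\|l(w^*_{\rm new})\|_\infty\bigr).
$$

Now use $\psi_i(w^*_{\rm new})\ge\psi_i^*$ and Item 1. $\square$

### A.3 Remarks on the Hypotheses

The proofs above do not depend on these remarks.

**Remark A.1 (Two training phases).** Inequality (5) involves only one round. Suppose round $t$ uses a step size $\eta_t\in(0,1/c_d]$ and satisfies the hypotheses with $\eta=\eta_t$. The radius is nondecreasing in $\eta$, so (5) holds with factor $1-\eta_tc_d$ and with $\epsilon_0$ evaluated at $\sup_t\eta_t$. Item 1 then holds with factor $\prod_{t=t_0}^{T-1}(1-\eta_tc_d)$. This gives the two-phase bound of Yang et al. (2026, Corollary H.32).

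**Remark A.2 (One margin inequality suffices).** Step 2 needs (3) only for one bottleneck of $w^{t+1}$, which is strictly weaker than Assumption 3.2. Consider the example of Yang et al. with $l(w)=(1+w,1-w)$ on $[-\frac12,\frac12]$, $\boldsymbol\lambda=(\frac12,\frac12)$ and $B=1$, so that $r(w)=|w|/2$. They observe that both losses are near-active for $0<w<\eta$, so no direction satisfies Assumption 3.2 there with $b=0$.

Now take a single client with $d(w)=w$, $0<\eta<1$ and $w^0>0$. This direction is a convex combination of the two gradients, although it is not the one that APO selects. The iterates stay positive, so the next bottleneck is always $j=1$. For this index, (3) holds with $c_d=1$ and $b=0$. Since $L_0=\bar\Delta=0$, Step 2 gives $r(w^T)\le(1-\eta)^Tr(w^0)$, which is the exact rate.
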